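# Learning Plus Inference over Nearly Separable Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Punyakanok, Roth, Yih and Zimak argued that when the local problems are separable, it is best to learn classifiers independently and enforce constraints afterwards (L+I). We determine how much inseparability this strategy tolerates. Suppose that $c$ binary outputs are labeled by a linear model with a margin, and that inference overrules local scores of bounded size on a fraction $\kappa$ of the examples. L+I with the hinge loss then predicts the whole output with error approaching $O(c\kappa)$.

For non-overlap and unique-role constraints with enough competing candidates, we show that nonlinear local learners that see the entire input cannot efficiently move this threshold of $1/c$. With polynomially many statistical queries, their worst-case accuracy is at most $\kappa+O(1/(c\kappa))$. Under the learning with errors assumption, every polynomial-time scheme has vanishing worst-case accuracy at $\kappa=c^{-1+\epsilon}$, with overruled scores bounded by $c^\epsilon$. Inference based training learns the same tasks in polynomial time.

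## 1 Introduction

A system that marks entities or semantic roles in a sentence makes many small decisions that have to agree. Two marked phrases may not overlap, and a role may not be filled twice. Punyakanok *et al.* [2005] compared three ways to train such a system. *Learning only* (LO) ignores the constraints, *learning plus inference* (L+I) applies them to independently trained classifiers, and *inference based training* (IBT) also applies them during training. They concluded in favor of L+I on locally separable data. They measured departure from this case by the fraction $\kappa$ of examples on which inference changes a local decision of the target model.

It is natural to hope that L+I remains accurate whenever $\kappa$ is small, at least if its local learners are strong enough. Earlier work does not settle this. Comparisons of training with and without constraints [Nishino *et al.*, 2022; Wang *et al.*, 2023], and of multiclass reductions [Daniely *et al.*, 2012], concern statistical and approximation error in a given hypothesis class. Bounds that convert binary error to multiclass error lose a factor that grows with the number of classes [Allwein *et al.*, 2000; Beygelzimer *et al.*, 2005], but they do not show that every efficient learner must lose it.

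There are also strong lower bounds for a single output. Intersections of halfspaces are cryptographically hard to learn [Klivans and Sherstov, 2009] and need exponentially many fixed features [Bun and Juvekar, 2026]. An output can be hard to learn alone and easy once other outputs are revealed [Wies *et al.*, 2023]. These results limit LO. They do not directly limit L+I, which can succeed even when many local scores have the wrong sign.

In this paper, we locate the value of $\kappa$ at which efficient L+I breaks down. For a family of constraints that includes the two above when there are enough competing candidates, it is about $1/c$, where $c$ is the number of outputs. Worst-case accuracy on the whole output falls from nearly one to nearly zero across this threshold. The lower bound is unconditional for statistical query learners. For general polynomial-time learners it assumes learning with errors (LWE) and holds up to a factor $c^\epsilon$. In contrast, random constraints, as used in the synthetic experiments of Punyakanok *et al.*, tolerate any $\kappa=o(1/\log c)$ under our margin and boundedness conditions.

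Sections 2 and 3 define the problem and the learning schemes, and Section 4 states our claims. Section 5 builds the hard tasks. Section 6 proves the bounds.

## 2 Background

An example is a pair $(\mathbf x,\mathbf y)$ with $\mathbf y\in\mathcal C\subseteq\{0,1\}^c$. We identify $\mathbf y$ with the set of outputs equal to one. Output $j$ has a feature vector $\Phi_j(\mathbf x)\in\mathbb R^d$ of norm at most one, and a score $f_j(\mathbf x)=\mathbf w_j\cdot\Phi_j(\mathbf x)$ with $\|\mathbf w_j\|\le R$. *Inference* computes

$$h(\mathbf x)=\operatorname*{argmax}_{\mathbf y'\in\mathcal C}\ \sum_{j=1}^c y'_jf_j(\mathbf x),\tag{1}$$

breaking ties by a fixed order on $\mathcal C$. The *accuracy* of a learning scheme is the probability that it predicts all of $\mathbf y$ on a fresh example. This probability includes the randomness of training.

## 3 Learning

**Learning Local Classifiers:** An *L+I scheme* has one learner per output. Learner $j$ receives the training inputs in full, together with their bits $y_j$, and returns an arbitrary score function $s_j(\mathbf x)$. The prediction is (1) with $s_j$ in place of $f_j$. The learners use the same training set and may share their random bits. They know $\mathcal C$, the features and the numerical parameters of the task. They do not communicate or see one another's labels.

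We use two notions of efficiency. In a *polynomial-time* scheme, training and scoring take polynomial time, and scores are rational numbers. In a *$Q$-query* scheme, computation is free, but data is accessed through statistical queries [Kearns, 1998]. Learner $j$ adaptively chooses at most $Q$ functions $\phi(\mathbf x,y_j)\in[-1,1]$ and receives each expectation with an adversarial error of at most $1/Q$.

**Learning Global Classifiers:** For IBT we use the Perceptron with inference feedback. Suppose that some weights always score the correct label at least one above every other member of $\mathcal C$. Their concatenation has squared norm at most $cR^2$, and each update has squared norm at most $c$. The Perceptron therefore makes at most $c^2R^2$ mistakes [Collins, 2002]. Stopped at a random one of $N$ examples, it has accuracy at least $1-c^2R^2/N$.

## 4 Claims

Output $j$ is *overruled* on an example if $(2y_j-1)f_j(\mathbf x)<0$.

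**Definition 4.1** *Let $W\ge1$. A distribution on examples is a $(\kappa,W)$-task if some weights satisfy the following.*

1. *The label always scores at least one more than every other member of $\mathcal C$.*
2. *Every score has $|f_j|\ge1$, and every overruled score has $|f_j|\le W$.*
3. *The probability that some output is overruled is at most $\kappa$.*

IBT learns every such task with polynomially many examples and inference calls. Our lower bounds apply to the following constraints.

**Definition 4.2** *A constraint $\mathcal C$ is $K$-crowded if it contains all singletons, is closed under taking subsets, and has $K$ pairwise disjoint maximal members that together contain at most $c/2$ outputs.*

**Claim 4.3** *Let $c\to\infty$, with $d$ and $R$ bounded by a sufficiently large fixed polynomial in $c$.*

1. *If $Wc\kappa\to0$, then for every constraint an L+I scheme that is efficient in both senses has accuracy $1-o(1)$ on all $(\kappa,W)$-tasks. If $\mathcal C$ is a random half of $\{0,1\}^c$, then with high probability $W\kappa\log c\to0$ suffices.*
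2. *For every constant $A$ there are constants $K,W$ with this property. If $\mathcal C$ is $K$-crowded and $c\kappa\to\infty$, every $c^A$-query scheme has accuracy $o(1)$ on some $(\kappa,W)$-task.*
3. *Assume LWE (Assumption 5.1) and fix $\epsilon\in(0,1)$. If $\mathcal C$ is $\lceil c^\epsilon\rceil$-crowded, every polynomial-time scheme has accuracy $c^{-\Omega(1)}$ on some $(c^{-1+\epsilon},c^\epsilon)$-task.*

The claim is proved at the end of Section 6.

## 5 Constructions

### 5.1 Real-World Constraints

The following constraints are $K$-crowded, and each has polynomial-time inference.

**At most one output.** For $c\ge2K$, take any $K$ singletons.

**Non-overlapping phrases.** The outputs are all spans of at most $\ell$ words in a sentence of $N$ words, where $4K\le\ell\le N$. For $i=1,\dots,K$, tile the sentence by cutting after each position congruent to $i$ modulo $\ell$. Each tiling is maximal. No two share a span, since an interior endpoint of a tile determines $i$. Together they use at most $3KN/\ell\le N$ spans, while $c\ge N\ell/2\ge2N$.

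**Unique roles.** The outputs are (candidate, role) pairs, and $\mathcal C$ consists of the matchings. If the larger side has at least $2K$ elements, take $K$ cyclic shifts, along that side, of a maximum matching.

### 5.2 Ciphers

We hide bits so that a single linear form reveals them. Klivans and Sherstov [2009] similarly express lattice decryption through quadratic tests on a linear form.

A *cipher* has a random integer key vector $\mathbf z$, a public bound $B$, and a public set $T=\{\tau_i:i\in\mathbb Z_K\}$ of $K$ integers in $[0,B]$. A randomized encryption $\mathbf u=\mathrm{Enc}_{\mathbf z}(e)$ of a bit $e$ is an integer vector satisfying

$$0\le\mathbf z\cdot\mathbf u\le B,\qquad \mathbf z\cdot\mathbf u\in T\iff e=1 .$$

In the *parity cipher*, the key is uniform among the $Z=\binom n{2K-1}$ vectors of weight $B=2K-1$ in $\{0,1\}^n$. The encryption is uniform in $\{0,1\}^n$ subject to $\mathbf z\cdot\mathbf u\equiv e\pmod 2$. The set $T$ consists of the odd numbers up to $B$.

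The second cipher uses the standard polynomial-modulus assumption introduced by Regev [2009].

**Assumption 5.1 (LWE)** *There are a modulus $8\le q\le\mathrm{poly}(n)$ and an efficiently samplable integer noise $\xi$ with $|\xi|\le q/8$ such that the following holds. For a uniform secret $\mathbf s\in\mathbb Z_q^n$, polynomial-size circuits have negligible advantage in distinguishing independent samples $(\mathbf p,\ \mathbf s\cdot\mathbf p+\xi\bmod q)$, with $\mathbf p$ uniform, from uniform vectors.*

In the *LWE cipher*, residues are written in $\{0,\dots,q-1\}$, the key is $(\mathbf s,1)$, and

$$\mathrm{Enc}(e)=\big(\mathbf p,\ (e\lfloor q/2\rfloor-\mathbf s\cdot\mathbf p-\xi)\bmod q\big).$$

We take $B=(n+1)q^2$, and $T$ consists of the integers in $[0,B]$ with residue in $(q/4,3q/4)$. Here $B$ and $K$ are polynomially bounded in $n$.

Suppose that an experiment uses a key only to encrypt bits chosen independently of that key and its ciphertexts. To *erase* these ciphertexts is to replace them by independent uniform vectors.

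**Lemma 5.2**

*(a) For the parity cipher, suppose that the key encrypts one bit. Erasure changes the expectation of a fixed $[-1,1]$-valued function by an amount whose root mean square over the key is at most $Z^{-1/2}$.*

*(b) For the LWE cipher, under Assumption 5.1, erasure changes the expectation of a bounded output of a polynomial-size experiment negligibly.*

**Proof:** (a) The encryption has density $1+(-1)^e(-1)^{\mathbf z\cdot\mathbf u}$ relative to the uniform distribution. For a function $\phi$, put $g(\mathbf u)=\mathbb E[(-1)^e\phi(\mathbf u,\cdot)]$, averaging over $e$ and the other variables. The change is the Fourier coefficient $\hat g(\mathbf z)$, and $\sum_{\mathbf z}\hat g(\mathbf z)^2\le1$. This is the usual Parseval argument [Blum *et al.*, 1994].

(b) Negating the last coordinate and adding $e\lfloor q/2\rfloor$ turns an LWE sample into an encryption of $e$. It leaves a uniform vector uniform. ■

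### 5.3 Synthetic Data

Fix a cipher and a $K$-crowded constraint, with disjoint maximal members $D_\tau$ indexed by $\tau\in T$. Let $r\ge1$ be an integer, and put

$$m=\lfloor c/(2rK)\rfloor,\qquad\alpha=\kappa/r .$$

We always have $m\ge1$ below, so $m\ge c/(4rK)$. From the outputs outside the sets $D_\tau$, form $rm$ *groups* of $K$ outputs, and divide the groups into $r$ *teams* of $m$ groups. The outputs of group $b$ are named $(b,\tau)$ for $\tau\in T$.

The task is determined by a random *secret*. This consists of a key $\mathbf z_0$ and, for each group $b$, two keys $\mathbf z_b,\mathbf z'_b$ and a uniform shift $\sigma_b\in\mathbb Z_K$, all independent. An example is drawn as follows.

1. Choose a uniform group $a$, the *leader*. Independently make each team *loud* with probability $\alpha$ and *quiet* otherwise. Let $e_0$ indicate that some team is loud.
2. Set $v_a=0$, and let the other bits $v_b$ be fair coins. For every group draw $\mathbf u'_b=\mathrm{Enc}_{\mathbf z'_b}(v_b)$ and a uniform $k_b\in\mathbb Z_K$. The *veto bit* $\eta_b$ indicates that $\mathbf z'_b\cdot\mathbf u'_b=\tau_{k_b+\sigma_b}$.
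3. Set $e_a=1$. Independently for $b\ne a$, set $e_b=1$ with probability $\alpha\eta_b$ in a quiet team, and with probability $(1-\alpha)(1-\eta_b)$ in a loud team. Otherwise $e_b=0$. A group with $e_b=1$ is *active*.
4. Draw $\mathbf u_b=\mathrm{Enc}_{\mathbf z_b}(e_b)$ and $\mathbf u_0=\mathrm{Enc}_{\mathbf z_0}(e_0)$. The input consists of $\mathbf u_0$ and all triples $(\mathbf u_b,\mathbf u'_b,k_b)$.
5. If $e_0=0$, the label is the singleton $\{(a,\mathbf z_a\cdot\mathbf u_a)\}$. Otherwise it is $D_{\mathbf z_0\cdot\mathbf u_0}$.

Let $\omega_b$ indicate that $b$ *wins*, meaning that $b=a$ and $e_0=0$. The labels of group $b$ are determined by $\omega_b$, $\mathbf z_b$ and $\mathbf u_b$.

On a typical example the leader competes with active groups that have been vetoed. The rare loud examples supply just enough active, unvetoed losers to hide the veto from a group's own learners. One loud example does this for a whole team, which is why $\kappa$ can be small.

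**Lemma 5.3** *Every secret defines a $(\kappa,2B^2)$-task. The features do not depend on the secret, $d=O((n+K)^2)$, and $R\le c\cdot\mathrm{poly}(n)$.*

**Proof:** Use the scores

$$f_{b,\tau}=2(\mathbf z'_b\cdot\mathbf u'_b-\tau_{k_b+\sigma_b})^2-1-2B^2(\mathbf z_b\cdot\mathbf u_b-\tau)^2,$$

$$f_j=2cB^2\big(1-2(\mathbf z_0\cdot\mathbf u_0-\tau)^2\big)\quad\text{for }j\in D_\tau,$$

and $-1$ for unused outputs. The value $\tau_{k_b+\sigma_b}$ is linear in the indicator vector of $k_b$. Each score is therefore linear in the monomials of degree at most two in $O(n+K)$ polynomially bounded variables. Rescaling these monomials gives the bounds on $d$ and $R$.

All scores are nonzero integers. The score $f_{b,\tau}$ is at most $2B^2-1$, and it is positive exactly when $\eta_b=0$ and $\tau=\mathbf z_b\cdot\mathbf u_b$. The latter requires $e_b=1$.

If $e_0=0$, the leader is the only active, unvetoed group, and all outputs in the sets $D_\tau$ have negative scores. The label is exactly the set of outputs with positive scores, so it wins by at least one and nothing is overruled.

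If $e_0=1$, which has probability at most $\kappa$, let $D$ be the label. Omitting a member of $D$ loses $2cB^2$, which exceeds the sum of all positive group scores. No member of $\mathcal C$ properly contains $D$. Thus $D$ wins by at least one, and only group outputs with positive scores are overruled. ■

For a set $J$ of groups, write $v_J=(v_b)_{b\in J}$, and similarly for the other variables.

**Lemma 5.4**

*(a) Let $J$ contain at most one group from each team. The law of $(v_J,e_J)$ does not depend on the secret, and given $v_J$, the vector $e_J$ is independent of $(\mathbf u'_J,k_J)$. If $J=\{b\}$, the same holds with $(e_b,\omega_b)$ in place of $e_J$.*

*(b) Suppose that an experiment uses $\sigma_b$ and $\mathbf z'_b$ only to generate examples, and consults $\eta_b$ in only one example. After averaging over $\sigma_b$, that example's $k_b$ is uniform and independent of the other variables, and $\mathbf z'_b$ is needed only to encrypt the bits $v_b$.*

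**Proof:** (a) Condition on the leader and on $v_J,\mathbf u'_J,k_J$. The teams are loud independently, so the bits $e_b$ for $b\in J\setminus\{a\}$ are independent. Each has mean

$$(1-\alpha)\,\alpha\eta_b+\alpha\,(1-\alpha)(1-\eta_b)=\alpha(1-\alpha).$$

Given $v_J$, the leader is independent of $(\mathbf u'_J,k_J)$. This proves the first statement. For the second, $\omega_b=0$ when $b\neq a$. When $b=a$, we have $e_b=1$, and $\omega_b$ depends only on loudness.

(b) Given $v_b$ and $\mathbf u'_b$, a veto has probability $v_b/K$. We may therefore draw $(v_b,\eta_b)$ first, then a fresh encryption $\mathbf u'_b$, and then $k_b+\sigma_b$ from a conditional law that does not involve $\sigma_b$. Subtracting the otherwise unused uniform shift makes $k_b$ uniform and independent. ■

The secret has a polynomial-length description and determines each $y_j$ as a function of $\mathbf x$. Local learners with unlimited time could therefore succeed from polynomially many examples, each by finding a secret consistent with its own labels. The obstacle is computational.

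## 6 Bounds

### 6.1 What Local Learning Achieves

The positive result is a surrogate-loss argument in the style of Allwein *et al.* [2000].

**Definition 6.1** *Let $\Delta(\mathcal C)$ be one plus the largest dimension of a subcube of $\{0,1\}^c$ disjoint from $\mathcal C$, or zero if there is none.*

Always $\Delta\le c$. A random half of the cube misses a given subcube of dimension $\lceil\log_2c\rceil+1$ with probability at most $4^{-c}$, and there are $3^c$ subcubes. Such a constraint therefore has $\Delta\le\lceil\log_2c\rceil+1$ with probability at least $1-(3/4)^c$.

**Theorem 6.2** *There are L+I schemes, with time or query bound polynomial in $c,d,R,W,1/\epsilon$, whose accuracy on every $(\kappa,W)$-task is at least*

*(a) $1-2W\Delta(\mathcal C)\kappa-\epsilon$, for any constraint;*

*(b) $1/(12(1+Wc\kappa))$, for the at-most-one constraint.*

**Proof:** (a) Let $O$ be the set of overruled outputs of an example. Flipping any nonempty subset of $O$ raises the score of $\mathbf y$, and so leaves $\mathcal C$. The flips containing one fixed member of $O$ form a subcube, so $|O|\le\Delta$. Hence the target weights have expected total hinge loss

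$$\mathbb E\sum_j\big(1-(2y_j-1)f_j\big)_+\le2W\Delta\kappa .$$

Each learner minimizes its own expected hinge loss over the ball of radius $R$, to within $\epsilon/c$ in expectation. Projected subgradient descent does this from examples or from statistical queries (see [Feldman *et al.*, 2017]). When the total loss on an example is below one, every sign is correct and inference returns $\mathbf y$. Markov's inequality gives the bound.

(b) Put $\beta=1+Wc\kappa$, and multiply the loss on positive labels by $4\beta$. An output with $y_j=1$ is never overruled, since removing it would be feasible and would raise the score. The target's loss is therefore still at most $2Wc\kappa$, and the learners can reach expected total loss $2\beta$.

Call an output *accepted* if its learned score is positive. With probability at least $1/2$ the total loss is below $4\beta$. In that case the true output, if there is one, is accepted, along with fewer than $4\beta$ others. Using a shared random permutation $\pi$ of $\{0,\dots,c\}$, give accepted outputs the score $\pi(j)-\pi(0)$ and the rest $-1$. Inference then chooses uniformly among the accepted singletons and the empty label, which number at most $6\beta$. ■

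### 6.2 Statistical Query Learners

**Theorem 6.3** *Let $\mathcal C$ be $K$-crowded, let $0<\kappa\le1$, and suppose $\binom n{2K-1}\ge(cQ)^4$. For every $Q$-query L+I scheme, some $(\kappa,8K^2)$-task built from the parity cipher gives accuracy at most*

$$\kappa+\frac{13K^2}{c\kappa}.$$

**Proof:** Take $r=1$. It suffices to bound the accuracy for a random secret.

The learners of group $b$ see only functions of $(\mathbf x,\omega_b,\mathbf z_b)$. Fix $\mathbf z_b$, and erase $\mathbf u_0$ and every $\mathbf u_{b'}$ with $b'\ne b$. The veto bits of those groups are now unused, so erase each $\mathbf u'_{b'}$. By Lemma 5.4(a), the triple $(v_b,e_b,\omega_b)$ can be drawn without consulting $\eta_b$, so erase $\mathbf u'_b$ too.

After these $2m$ erasures we have an *ideal* distribution that depends on the secret only through $\mathbf z_b$. For outputs in no group, erasing all $\mathbf u_b$ and then all $\mathbf u'_b$ gives an ideal distribution that depends only on $\mathbf z_0$.

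Consider the ideal run, in which each query receives its ideal expectation. A learner's queries in this run depend only on the random bits and its one retained key. By Lemma 5.2(a) and the triangle inequality, each answer has root mean square error at most $2c/\sqrt Z$. The probability that any of the $cQ$ answers errs by more than $1/Q$ is thus at most $4c^3Q^3/Z\le4/c$. Let the oracle give the ideal answer when it is valid, and the exact answer otherwise. The actual and ideal runs then coincide except with probability $4/c$.

The predictor from the ideal run is independent of all $\mathbf z'_b$ and $\sigma_b$. Apply Lemma 5.4(b) to the test example and erase every $\mathbf u'_b$. This changes the probability of naming the leader while $e_0=0$ by at most $c/\sqrt Z\le1/c$. The input now depends on the leader only through the activity bits.

Given $e_0=0$, the non-leaders are active independently with probability $p=\kappa/(2K)$. Given the active set, the leader is therefore uniform in it. The probability of naming the leader is at most

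$$\mathbb E\,\frac1{1+\mathrm{Bin}(m-1,p)}\le\frac1{mp}\le\frac{8K^2}{c\kappa}.$$

Adding $\kappa$ for the event $e_0=1$, and $5/c$ for the two approximations, proves the theorem. ■

### 6.3 Polynomial-Time Learners

Learners that read a common sample need a different argument. Together they hold all the labels, so their joint view makes the task easy. It is also not enough to show that each learner alone is ignorant, because holders of independent keys can use common ciphertexts to correlate their answers [Dodis *et al.*, 2016].

We use the fact that inference among singletons only compares scores. The *Kolmogorov distance* between two laws on an ordered set is their largest difference on a half-line. The first step of the next proof is the tensorization argument of Witsenhausen [1975].

**Lemma 6.4** *Let $(\omega^i,\zeta^i)$ be finitely many independent pairs, where $\omega^i$ is a bit and $\Pr(\omega^i=1\mid\zeta^i)\le p$ always, with $0<p\le1$. Let $S$ be a function of the bits $\omega^i$ with values in a totally ordered set. The expected Kolmogorov distance between the law of $S$ and its law given all the $\zeta^i$ is at most $2p^{1/3}$.*

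**Proof:** Discard constant bits. Put $\mu_i=\mathbb E\omega^i$ and $\psi_i=(\omega^i-\mu_i)/\sqrt{\mu_i(1-\mu_i)}$. The variables $\mathbb E[\psi_i\mid\zeta^i]$ are independent with mean zero, and their second moments are at most

$$\frac{p\mu_i-\mu_i^2}{\mu_i(1-\mu_i)}\le p.$$

Let $E$ be an event determined by the bits, and expand its indicator in the orthonormal products $\prod_{i\in I}\psi_i$. Conditioning on the $\zeta^i$ keeps these products orthogonal, with squared norms at most $p^{|I|}$. Hence $\operatorname{Var}\Pr(E\mid\zeta)\le p/4$.

Let $L=\lceil p^{-1/3}\rceil$. For $0<l<L$, let $\theta_l$ be the least value with $\Pr(S\le\theta_l)\ge l/L$. Consider the events $S\le\theta_l$ and $S<\theta_l$, and the two trivial events. Every event $S\le\theta$ lies between two of these whose probabilities differ by at most $1/L$. The expected distance is therefore at most $1/L+\sqrt{2L\cdot p/4}\le2p^{1/3}$. ■

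**Theorem 6.5** *Assume LWE, and let $K$ and $B$ be the parameters of the LWE cipher. Let $c\le\mathrm{poly}(n)$, let $\mathcal C$ be $K$-crowded, and let $\kappa\le1$ be a rational number of polynomial bit length. Suppose that $c\kappa\ge4K^2r^7$ for an integer $r=r(n)\ge2$. For every polynomial-time L+I scheme and all large $n$, some $(\kappa,2B^2)$-task gives accuracy at most*

$$\kappa+6/r .$$

**Proof:** Use $r$ teams, so that $\kappa m\ge Kr^6$, and draw the secret at random. We make polynomially many erasures. Their total cost is negligible, uniformly over the choices below, since Assumption 5.1 is stated for circuits.

*Step 1: one competitor from each team.* At a cost of $\kappa$, condition the test example on $e_0=0$. Select its leader, and a uniformly random active group from each other team. The probability that some team has no active group is at most

$$r\exp(-m\alpha/(2K))\le re^{-r^5/2}\le1/r .$$

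Condition on success and on the selected set $J$, and name its groups $1,\dots,r$. By symmetry, the test leader $t^*$ is uniform in $J$. The secret keeps its distribution, because the joint law of the leader and the bits $(v,\eta,e)$ does not depend on it. The conditioned example can be sampled efficiently by drawing those bits and the selection, and then permuting groups within teams.

Order the outputs by their learned scores on the test input, using the tie order of their singletons. Let $S_t$ be the largest (score, tie rank) pair in group $t$. A correct prediction implies the event

$$E=\{S_{t^*}=\max_tS_t\}.$$

The value $S_t$ is computable from the random bits, the inputs, $\mathbf z_t$, and the training bits $\omega_t$.

Erase $\mathbf u_0$ and all $\mathbf u_b$ with $b\notin J$, in every example. The veto bits of these groups are now consulted only in the test example. By Lemma 5.4(b), erase their $\mathbf u'_b$ as well. The parts of the inputs outside $J$ are now independent noise.

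*Step 2: replacing the labels.* For $t=1,\dots,r$ in turn, replace $\omega_t$ in every training example by an independent draw from its conditional law given $(v_J,e_t)$. We show that each replacement changes $\Pr(E)$ by at most $(3.2+o(1))/r^2$.

For a training example, write

$$\zeta=(v_J,\eta_J,e_J,\omega_{t+1},\dots,\omega_r).$$

We need two facts:

$$\Pr(\omega_t=1\mid\zeta)\le\frac4{\kappa m},\tag{2}$$

$$\Pr(\omega_t=1\mid v_J,\eta_J,e_t)=\Pr(\omega_t=1\mid v_J,e_t).\tag{3}$$

For (2), the event $\omega_t=1$ has probability $(1-\alpha)^r/(rm)$. Compare it with the event that the leader is outside $J$, only the team of $t$ is loud, $v_t=0$ and $e_t=1$. This has probability $(1-1/m)\alpha(1-\alpha)^r/2$. Under either event, $(v_t,\eta_t,e_t)=(0,0,1)$ and the other groups of $J$ are non-leaders in quiet teams. Thus $\zeta$ has the same law under both. The left side of (2) is therefore at most the ratio of the two probabilities, which is $2/(\kappa(m-1))\le4/(\kappa m)$.

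For (3), both sides vanish if $v_t=1$. If $v_t=0$, then $\eta_t=0$. Given $v_J$, the other veto bits are independent of the leader, the loud teams and $e_t$.

Now condition on the secret, the learners' random bits, the test example, the training inputs, all the vectors $\zeta$, and the labels already replaced. This fixes every $S_{t'}$ with $t'\ne t$, so $E$ says that $S_t$ lies in a half-line. The bits $\omega_t$ are conditionally independent across examples. Their means are $\Pr(\omega_t=1\mid\zeta)$ before replacement and $\Pr(\omega_t=1\mid v_J,e_t)$ after it. Let $\delta$ be the Kolmogorov distance between the two resulting laws of $S_t$. Replacement changes $\Pr(E)$ by at most $\mathbb E\delta$.

The distance $\delta$ can be estimated efficiently. Both means are computable by summing over the $r+1$ cases for the leader (each group of $J$, or outside $J$) and using independence of the teams. Draw $nr^4$ label vectors from each law, rerun the learners of group $t$, and compare the empirical laws of $S_t$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the expected estimation error is $O(n^{-1/2}r^{-2})$, whatever the inputs are.

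This estimation experiment never runs another group's learners. It therefore uses $\mathbf z_{t'}$, for $t'\ne t$, only for encryption. By Lemma 5.2(b), erasing all those $\mathbf u_{t'}$ changes $\mathbb E\delta$ by $o(r^{-2})$. We make this erasure only to bound $\mathbb E\delta$.

After it, condition on the secret, the random bits, the test example, the training inputs, and each training example's $(v_J,\eta_J,e_t)$. The inputs carry no further information about the pairs $(\omega_t,\zeta)$. These pairs are independent across examples, and $S_t$ is a fixed function of their first coordinates. By (3), the two laws defining $\delta$ are exactly those compared in Lemma 6.4. By (2), the lemma applies with $p=4/r^6$ and gives $2p^{1/3}<3.2/r^2$.

*Step 3: the leader is hidden.* After all $r$ replacements, the training labels are generated from $(v_J,e_J)$. By Lemma 5.4(a), the training set can be generated without consulting any veto bit. Apply Lemma 5.4(b) and erase $\mathbf u'_t$ for all $t\in J$.

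In the test input, each $\mathbf u_t$ with $t\in J$ is now an encryption of one, and everything else is uniform. Nothing given to the learners depends on $t^*$, so $\Pr(E)=1/r$. The original accuracy is at most

$$\kappa+\frac1r+\frac{3.2+o(1)}r+\frac1r\le\kappa+\frac6r .\qquad■$$

### 6.4 Comparing the Bounds

**Proof of Claim 4.3:** Part 1 is Theorem 6.2(a) with $\epsilon=1/c$ and the two bounds on $\Delta$.

For part 2, apply Theorem 6.3 with $n=c$ and a constant $K$ such that $2K-1>4(A+1)$. Replace $\kappa$ by $\min(\kappa,c^{-1/2})$, which only restricts the set of tasks.

For part 3, take $n=\lfloor c^\gamma\rfloor$, with $\gamma>0$ small enough that $K$ and $2B^2$ are at most $c^{\epsilon/4}$. Apply Theorem 6.5 with $r=\lfloor c^{\epsilon/15}\rfloor$ and with $\kappa$ the largest power of two not exceeding $c^{-1+\epsilon}$. ■

For the at-most-one constraint, Theorems 6.2(b) and 6.3 also match above the threshold.

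**Corollary 6.6** *Let $d$ and $R$ be as in Claim 4.3. Fix a sufficiently large constant $A$, and then a sufficiently large constant $W$. Under the at-most-one constraint, for $\kappa\le c^{-1/2}$, the best worst-case accuracy of a $c^A$-query L+I scheme on $(\kappa,W)$-tasks is*

$$\Theta\!\left(\frac1{1+c\kappa}\right),$$

*with constants depending on $A$ and $W$.*

## 7 Conclusion

We asked how far the success of L+I on separable data extends to nearly separable data. With a margin and bounded overruled scores, it extends to $\kappa=o(1/c)$ for every constraint, and to $\kappa=o(1/\log c)$ for random constraints. For sufficiently crowded constraints, no statistical query scheme with a polynomial budget moves the $1/c$ threshold by more than a constant factor. Under LWE, and with overruled scores up to $c^\epsilon$, every polynomial-time scheme fails at $\kappa=c^{-1+\epsilon}$. On the hard tasks, almost every example has a single marked output and is labeled correctly by the signs of linear classifiers, yet L+I almost never returns its label.

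These are worst-case results about accuracy on the whole output. Two questions remain open. One is whether the rate in Theorem 6.5, of order $(c\kappa/K^2)^{-1/7}$, can be improved to match Theorem 6.3. The other is where the threshold lies for sparse constraints that are not crowded, such as forbidding adjacent ones in a sequence.
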